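\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of the Convergence Rate for\\ Learning CNN Filters via Stein's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first-layer filters of a convolutional neural network (CNN) can be estimated, without training the network, by one singular value decomposition (SVD) of an empirical Stein matrix. Yang, Shi, Cao and Feng proved that $R$ filters of size $d$, acting on $p$ patches, are recovered from $n$ observations at the rate $\sqrt{Rd\log(pd/\delta)/n}$ with probability $1-\delta$. We give a short proof that quotes no concentration or perturbation theorem. It compares two projections and expands the even powers of one Frobenius norm, and it improves $\log(pd/\delta)$ to $\log(2/\delta)$. The same two steps apply to the truncated estimator for heavy-tailed data. They give the rate stated for that estimator when $R$ is bounded or $\delta$ is fixed, and an example shows that this rate does not hold uniformly in both.
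\end{abstract}

\section{Introduction}\label{sec:intro}

Convolutional filters are usually learned together with all other weights of a network, by gradient descent. When the distribution of the images is known, there is a direct alternative. The first layer of a CNN defines an index model, and Stein's identity separates the indices from everything that the later layers do. \citet{yscf} used this observation to estimate the span of the filters by an SVD.

Their main guarantee (their Theorem 4.3, with Theorem 4.1 as the single-filter case) says that the estimator $\hat\Theta$ of the filter matrix $\Theta$ satisfies
\begin{equation}\label{eq:source}
\dist(\Theta,\hat\Theta)=\mathcal O\left(\sqrt{\frac{Rd}{n}\log\frac{pd}{\delta}}\right)
\end{equation}
with probability at least $1-\delta$. The proof applies Bernstein's inequality to each of the $pd$ entries of the empirical Stein matrix, takes a union bound, and then invokes a Davis--Kahan--Wedin theorem. For heavy-tailed data, a second argument is built on a matrix exponential inequality.

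This paper shows that a more direct argument is enough. The population Stein matrix vanishes off the filter span, so the optimality of the SVD bounds the error by a single Frobenius norm. The even powers of that norm are polynomials in the observations, and we expand them. Our contributions are as follows.
\begin{itemize}
\item We prove \eqref{eq:source} from first principles in about one page (Section~\ref{app:main}), for all $n$ and $\delta$. The bound has an explicit constant and no factor $\log(pd)$, and the link function need not be differentiable.
\item We reuse the two steps for the truncated estimator, with no matrix concentration inequality. This proves Theorem 4.2 of \citet{yscf} in full, and their Theorem 4.4 when $R$ is bounded or $\delta$ is fixed.
\item We show that their Theorem 4.4 fails by a factor $\sqrt R$ if its constant is required to be independent of both $R$ and $\delta$. A change in the truncation removes this factor.
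\end{itemize}
Only the first item is needed for the main theorem. We do not treat their Theorem 4.5, a separate comparison with a Gaussian plug-in estimator.

\subsection{Related works}
Moment methods for index models include average derivative estimation \citep{stoker} and sliced inverse regression \citep{li}. \citet{ybl} combined the identity of \citet{stein} with truncation to handle non-Gaussian designs. SVD estimators of the present kind were studied for multivariate responses by \citet{twf} and \citet{tian}. The latter also applies Bernstein's inequality entry by entry and incurs the same logarithm of the dimension. The closest work is \citet{yscf}, from which we take the model, the estimators and the assumptions. The external results used there come from \citet{ovw} and \citet{minsker}, and the truncation function goes back to \citet{catoni}.

The two inequalities behind our proof are known. Lemma~\ref{lem:proj} and its refinement \eqref{eq:refined} are the Frobenius case of Theorems 2 and 5 of \citet{lhz}, whose idea of bounding the projected signal we follow. A related argument for symmetric matrices appears in \citet{vulei}. Lemma~\ref{lem:expand} is the Hilbert space inequality of \citet{ps}, which \citet[Theorem 3.1]{pinelis} extends to martingales through a differential inequality for $\cosh$. The cases needed here take a few lines each, the first by least squares and the second by the classical moment method, and we prove both.

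Section~\ref{sec:model} recalls the model and the estimators. Section~\ref{sec:theory} states the guarantees, first for one filter and then for several. Section~\ref{sec:disc} closes with some remarks. All proofs are in the Supplementary Material.

\medskip
\textit{Notations.} We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\op}$ for the operator norm. For a real random variable $Z$, let $\|Z\|_{L^k}=(\EE|Z|^k)^{1/k}$. The $d\times R$ matrix $\mathrm{SVD}_{v,R}(B)$ consists of $R$ leading right singular vectors of $B$, with ties broken arbitrarily. Throughout, $\delta\in(0,1)$.

\section{CNN, Index Model, and the estimators}\label{sec:model}

\subsection{Convolutions as indices}
Cut an image into $p$ non-overlapping patches of $d$ pixels, and let the patches be the rows of $X\in\RR^{p\times d}$. Convolution with a filter $b\in\RR^d$ is then the product $Xb$. A network whose first-layer filters are the columns of $\Theta\in\RR^{d\times R}$ therefore computes a function of $X\Theta$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
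\[
Y=f(X\Theta)+\epsilon
\]
and $f$ is unknown. The noise $\epsilon$ is centered, independent of $X$, and satisfies $\|\epsilon\|_{L^k}\le\sigma\sqrt k$ for all integers $k\ge1$. Since only the span of the filters is identifiable, we normalize $\Theta^\top\Theta=I_R$ and put $\Pi=\Theta\Theta^\top$. The error of an estimator $\hat\Theta$ is
\[
\dist(\Theta,\hat\Theta)=\min_{H\in\RR^{R\times R},\ H^\top H=I_R}\|\Theta-\hat\Theta H\|_F .
\]

\subsection{Filter estimation via Stein's method and SVD}
As in the proofs of \citet{yscf}, $X$ has a continuously differentiable density $P$.

\begin{definition}
The score is $S(X)=-\nabla P(X)/P(X)$, set to zero where $P$ vanishes. The Stein matrix is $A=\EE[YS(X)]\in\RR^{p\times d}$, and $\sigma_R$ denotes its $R$-th largest singular value.
\end{definition}

\begin{lemma}\label{lem:stein}
Suppose that $Y$ and $YS(X)$ are integrable. Then $A=A\Pi$. If, in addition, $f$ is continuously differentiable and $\nabla f(X\Theta)$ is integrable, then $A=\EE[\nabla f(X\Theta)]\,\Theta^\top$.
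\end{lemma}

Thus the rows of $A$ lie in the filter span, which motivates the estimator
\[
\hat\Theta=\mathrm{SVD}_{v,R}(\hat A),\qquad \hat A=\frac1n\sum_{i=1}^nY_iS(X_i).
\]

\subsection{The truncated estimator}
Let $\phi$ be a non-decreasing function with $-\log(1-x+x^2/2)\le\phi(x)\le\log(1+x+x^2/2)$ on $\RR$. The standard choice is
\begin{equation}\label{eq:phi}
\phi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2).
\end{equation}
For $W\in\RR^{p\times d}$, apply $\phi$ to the eigenvalues of $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$, and call the upper right block of the result $\psi(W)$. With $M$ the constant of Assumption~\ref{as:fourth} below, put
\[
\Lambda=\log\frac{2(p+d)}{\delta},\qquad \theta=\sqrt{\frac{2\Lambda}{nMpd}} .
\]
The truncated estimator is
\[
\tilde\Theta=\mathrm{SVD}_{v,R}(\tilde A),\qquad \tilde A=\frac1{n\theta}\sum_{i=1}^n\psi\big(\theta Y_iS(X_i)\big).
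\]

\section{Theoretical guarantees for filter estimation}\label{sec:theory}
The assumptions are those of \citet{yscf} and are numbered as there. The letters $L,T,M,C$ denote positive constants, and
\[
C_1=\max\big\{\sqrt2,\ 93(T+\sigma)L/C\big\},\qquad C_2=22\sqrt M/C.
\]

\subsection{A single filter}
When $R=1$, we write $b,\hat b,\tilde b$ for $\Theta,\hat\Theta,\tilde\Theta$. The distance is then the Euclidean error after the better choice of sign.

\begin{assumption}\label{as:score}
$\|S_{jl}(X)\|_{L^k}\le L\sqrt k$ for all entries $(j,l)$ and all $k\ge1$.
\end{assumption}

\begin{assumption}\label{as:link}
$\|f(X\Theta)\|_{L^{2k}}\le T\sqrt k$ for all integers $k\ge1$.
\end{assumption}

These two conditions make the score entries and the response sub-Gaussian. They allow arbitrary dependence among the entries. The next condition provides the signal, and the one after it replaces sub-Gaussian tails by fourth moments.

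\begin{assumption}\label{as:grad}
The link $f$ is continuously differentiable, $\nabla f(Xb)$ is integrable, and $|\EE[\partial_jf(Xb)]|\ge C$ for $j=1,\dots,p$.
\end{assumption}

\begin{assumption}\label{as:fourth}
$\EE Y^4\le M$, and $\EE S_{jl}(X)^4\le M$ for all entries $(j,l)$.
\end{assumption}

\begin{theorem}\label{thm:single}
Let $R=1$, and let Assumption~\ref{as:grad} hold.
\begin{itemize}
\item[(a)] Under Assumptions~\ref{as:score} and~\ref{as:link}, $\dist(b,\hat b)\le C_1\sqrt{d\log(2/\delta)/n}$ with probability at least $1-\delta$.
\item[(b)] Under Assumption~\ref{as:fourth}, $\dist(b,\tilde b)\le C_2\sqrt{d\Lambda/n}$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

Parts (a) and (b) give Theorems 4.1 and 4.2 of \citet{yscf}. Both are special cases of the results below.

\subsection{Multiple filters}
For general $R\ge1$, the signal is measured by the spectrum of $A$.

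\begin{assumption}\label{as:gap}
$\sigma_R\ge C\sqrt{p/R}$.
\end{assumption}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{as:score}, \ref{as:link} and~\ref{as:gap}, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\dist(\Theta,\hat\Theta)\le C_1\sqrt{\frac{Rd}{n}\log\frac2\delta}.
\]
\end{theorem}

Theorem~\ref{thm:main} implies \eqref{eq:source}: either $pd\ge2$, or $d=1$ and the distance is zero. We next turn to heavy tails.

\begin{theorem}\label{thm:trunc}
Let $\kappa=\min\{\sqrt R,1/\delta\}$. Under Assumptions~\ref{as:fourth} and~\ref{as:gap}, with probability at least $1-\delta$,
\[
\dist(\Theta,\tilde\Theta)\le C_2\,\kappa\sqrt{\frac{Rd\Lambda}{n}}.
\]
If $\psi(W)$ is replaced by $W\mathbf 1\{\|W\|_F\le1\}$ in the definition of $\tilde A$, the bound holds with $\kappa=1$.
\end{theorem}

Since $\Lambda\le2\log((p+d)/\delta)$, this is the rate in Theorem 4.4 of \citet{yscf} whenever $R$ is bounded or $\delta$ is bounded away from zero. That theorem is stated without $\kappa$, but its proof uses in Frobenius norm a deviation bound that was established in operator norm. The following example shows that the factor cannot be dropped.

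\begin{proposition}\label{prop:example}
Let $\phi$ be given by \eqref{eq:phi}, and let $M=41^2$ and $C=1/2$. Let $R$ be a sufficiently large power of two, and put $p=R$, $d=2R$ and $\delta=R^{-2}$. For every sufficiently large $n$, there is a model with smooth link and $\epsilon=0$ that satisfies Assumptions~\ref{as:fourth} and~\ref{as:gap}, and in which
\[
\dist(\Theta,\tilde\Theta)>\sqrt R\cdot\sqrt{\frac{Rd\Lambda}{n}}
\]
with probability greater than $\delta$.
\end{proposition}

The model depends on $n$, while the constants $M$ and $C$ do not. The proposition therefore concerns bounds that are uniform over the models allowed by the assumptions.

\section{Discussions}\label{sec:disc}
The proof of Theorem~\ref{thm:main} uses the model through two facts: the relation $A=A\Pi$, and the moments of the scalar $\|YS(X)\|_F$. The individual entries of $\hat A$ are never examined, which is why no logarithm of the dimension appears.

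Proposition~\ref{prop:example} has a simple cause. The map $\psi$ shrinks each singular value separately, so one outlier can still move $R$ directions at once. Truncating the Frobenius norm prevents this, as the last part of Theorem~\ref{thm:trunc} shows. Norm truncation is a familiar device in robust estimation; see \citet{fwz} and \citet{cg}.

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Sections~\ref{app:stein} and~\ref{app:main} contain the complete proof of the main theorem. The later sections treat the truncated estimator and the single-filter case.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:stein}}\label{app:stein}
\begin{proof}
Let $h(x)=f(x\Theta)P(x)$, and fix a direction $U\in\RR^{p\times d}$. We have $\nabla P=-SP$ everywhere, because the zeros of $P$ are minima. If $f$ is continuously differentiable, then
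\[
\partial_Uh(x)=\big[\langle\nabla f(x\Theta),U\Theta\rangle-f(x\Theta)\langle S(x),U\rangle\big]P(x).
\]
If $U\Theta=0$, the same formula holds without its first term and for arbitrary $f$, since $f(x\Theta)$ is constant on each line parallel to $U$.

In either case $h$ and $\partial_Uh$ are integrable, hence integrable on almost every such line. On these lines $h$ tends to zero at both ends, so $\int\partial_Uh=0$ by Fubini's theorem. Taking $U=A(I-\Pi)$ gives $0=\langle A,U\rangle=\|A(I-\Pi)\|_F^2$. Under the additional hypotheses, we get $\langle A,U\rangle=\langle\EE\nabla f(X\Theta),U\Theta\rangle$ for all $U$, which is the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first reduce the error to a Frobenius norm by comparing two projections.

\begin{lemma}\label{lem:proj}
Suppose that $A=A\Pi$ and $\sigma_R>0$. Let $B=A+E$ be any $p\times d$ matrix, and let $\bar\Theta=\mathrm{SVD}_{v,R}(B)$. Then
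\[
\dist(\Theta,\bar\Theta)\le\min\big\{\sqrt{2R},\ 2\sqrt2\,\|E\|_F/\sigma_R\big\}.
\]
\end{lemma}

\begin{proof}
Put $\bar\Pi=\bar\Theta\bar\Theta^\top$, and take an SVD $\bar\Theta^\top\Theta=U\,\mathrm{diag}(c_r)V^\top$, so that $0\le c_r\le1$. The choice $H=UV^\top$ gives
\begin{equation}\label{eq:procrustes}
\dist(\Theta,\bar\Theta)^2\le2\sum_{r=1}^R(1-c_r)\le2\sum_{r=1}^R(1-c_r^2)=2\|\Theta^\top(I-\bar\Pi)\|_F^2,
\end{equation}
which is at most $2R$. Now $A=(A\Theta)\Theta^\top$, and $A\Theta$ has full column rank and least singular value $\sigma_R$. Also, $\bar\Pi$ is the orthogonal projection of rank $R$ that leaves the smallest residual of $B$. Hence
\begin{equation}\label{eq:chain}
\sigma_R\|\Theta^\top(I-\bar\Pi)\|_F\le\|A(I-\bar\Pi)\|_F\le\|B(I-\bar\Pi)\|_F+\|E\|_F\le\|B(I-\Pi)\|_F+\|E\|_F .
\end{equation}
The right side is at most $2\|E\|_F$, since $B(I-\Pi)=E(I-\Pi)$.
\end{proof}

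We next bound the norm of a sum by expanding its even powers.

\begin{lemma}\label{lem:expand}
Let $\xi_1,\dots,\xi_n$ be independent centered random matrices, and suppose that $v=\sum_i\sum_{k\ge2}\EE\|\xi_i\|_F^k/k!$ is finite. Then $\|\sum_i\xi_i\|_F\le v+\log(2/\delta)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
For even $m$,
\[
\Big\|\sum_i\xi_i\Big\|_F^m=\sum_{i_1,\dots,i_m}\langle\xi_{i_1},\xi_{i_2}\rangle\cdots\langle\xi_{i_{m-1}},\xi_{i_m}\rangle .
\]
A term in which some index occurs exactly once has mean zero. There are $m!/\prod_ik_i!$ terms in which each $i$ occurs $k_i$ times, and by Cauchy--Schwarz and independence each has mean at most $\prod_i\EE\|\xi_i\|_F^{k_i}$. Dividing by $m!$ and summing over even $m$ gives
\[
\EE\cosh\Big\|\sum_i\xi_i\Big\|_F\le\sum_{k_1,\dots,k_n\ne1}\ \prod_i\frac{\EE\|\xi_i\|_F^{k_i}}{k_i!}=\prod_i\Big(1+\sum_{k\ge2}\frac{\EE\|\xi_i\|_F^k}{k!}\Big)\le e^v .
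\]
Since $e^x\le2\cosh x$, Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For integers $k\ge1$, Minkowski's inequality gives $\|Y\|_{L^{2k}}\le(T+\sigma)\sqrt{2k}$ and $\|\sum_{j,l}S_{jl}(X)^2\|_{L^k}\le2kL^2pd$. By Cauchy--Schwarz, the $L^k$ norm of $\|YS(X)\|_F$ is at most $2k(T+\sigma)L\sqrt{pd}$. In particular, Lemmas~\ref{lem:stein} and~\ref{lem:proj} apply. Centering at most doubles the $L^k$ norm, so with $K=4e(T+\sigma)L\sqrt{pd}$,
\[
\EE\|YS(X)-A\|_F^k\le(kK/e)^k\le k!\,K^k .
\]

Let $\ell=\log(2/\delta)$. If $\ell>n$, the theorem follows from $\dist(\Theta,\hat\Theta)\le\sqrt{2R}$. Otherwise, put $t=\frac12\sqrt{\ell/n}\le\frac12$ and apply Lemma~\ref{lem:expand} to $\xi_i=t(Y_iS(X_i)-A)/K$. Here $v\le n\sum_{k\ge2}t^k\le2nt^2=\ell/2$. Thus, with probability at least $1-\delta$,
\[
\|\hat A-A\|_F\le\frac K{nt}\cdot\frac{3\ell}2=3K\sqrt{\ell/n}.
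\]
On this event, Lemma~\ref{lem:proj} and Assumption~\ref{as:gap} give
\[
\dist(\Theta,\hat\Theta)\le\frac{6\sqrt2\,K\sqrt{\ell/n}}{C\sqrt{p/R}}\le\frac{93(T+\sigma)L}{C}\sqrt{\frac{Rd\,\ell}{n}}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trunc}}
We need a slightly sharper form of Lemma~\ref{lem:proj}. Let $\|E\|_{(R)}$ be the maximum of $\|E\Gamma\|_F$ over orthogonal projections $\Gamma$ of rank at most $R$. This is a norm, and $\|E\|_{(R)}\le\min\{\|E\|_F,\sqrt R\|E\|_{\op}\}$.

In the setting of Lemma~\ref{lem:proj}, let $Q$ project orthogonally onto the span of the columns of $\Theta$ and $\bar\Theta$. Then $A=AQ$, and both $Q-\Pi$ and $Q-\bar\Pi$ are orthogonal projections of rank at most $R$. By the optimality of $\bar\Pi$,
\[
\|B(Q-\bar\Pi)\|_F^2=\|BQ\|_F^2-\|B\bar\Pi\|_F^2\le\|BQ\|_F^2-\|B\Pi\|_F^2=\|E(Q-\Pi)\|_F^2 .
\]
Hence $\|A(I-\bar\Pi)\|_F=\|(B-E)(Q-\bar\Pi)\|_F\le2\|E\|_{(R)}$. With \eqref{eq:procrustes} and the first inequality in \eqref{eq:chain}, this gives
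\begin{equation}\label{eq:refined}
\dist(\Theta,\bar\Theta)\le2\sqrt2\,\|E\|_{(R)}/\sigma_R .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:trunc}}]
Put $W_i=\theta Y_iS(X_i)$ and $w_i=\|W_i\|_F$. Assumption~\ref{as:fourth} and Cauchy--Schwarz give $\sum_i\EE w_i^2\le n\theta^2Mpd=2\Lambda$, and Lemma~\ref{lem:stein} applies. With $V_i=W_i\mathbf 1\{w_i\le1\}$ and $D_i=\psi(W_i)-V_i$, we have
\[
n\theta(\tilde A-A)=\sum_i(V_i-\EE W_i)+\sum_iD_i .
\]

\emph{The first sum.} The matrices $\xi_i=V_i-\EE V_i$ satisfy $\|\xi_i\|_F\le2$ and $\EE\|\xi_i\|_F^2\le\EE w_i^2$. So in Lemma~\ref{lem:expand}, $v\le2\Lambda\sum_{k\ge2}2^{k-2}/k!\le3\Lambda$. Moreover, $\|\EE V_i-\EE W_i\|_F\le\EE w_i^2$ and $\log(4/\delta)\le\Lambda$. With probability at least $1-\delta/2$, the first sum therefore has Frobenius norm at most $3\Lambda+\Lambda+2\Lambda=6\Lambda$.

\emph{The second sum.} Let $W=\sum_js_jy_jz_j^\top$ be an SVD. The nonzero eigenvalues of the block matrix defining $\psi(W)$ are $\pm s_j$, with eigenvectors $(y_j,\pm z_j)/\sqrt2$, and $\phi(0)=0$. Hence $\psi(W)=\sum_j\phi_0(s_j)y_jz_j^\top$, where $\phi_0(s)=(\phi(s)-\phi(-s))/2$. The conditions on $\phi$, together with $\log(1+x)\le x$, give for $s\ge0$
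\[
\max\{0,\ s-s^2/2\}\le\phi_0(s)\le\log(1+s+s^2/2)\le s .
\]
If $w_i\le1$, it follows that $\|D_i\|_F\le w_i^2/2\le\log(1+w_i^2)$. If $w_i>1$, then $\|D_i\|_F\le w_i$ and $\|D_i\|_{\op}\le\log(1+w_i+w_i^2/2)$. In both cases,
\[
\|D_i\|_F\le w_i^2,\qquad \|D_i\|_{\op}\le\log(1+2w_i^2).
\]
Consequently $\EE\sum_i\|D_i\|_F\le2\Lambda$ and $\EE\exp(\sum_i\|D_i\|_{\op})\le\prod_i(1+2\EE w_i^2)\le e^{4\Lambda}$. By Markov's inequality, each of the bounds
\[
\sum_i\|D_i\|_F\le4\Lambda/\delta,\qquad \sum_i\|D_i\|_{\op}\le5\Lambda
\]
holds with probability at least $1-\delta/2$. Using the first if $\kappa=1/\delta$ and the second otherwise, we obtain $\|\sum_iD_i\|_{(R)}\le5\kappa\Lambda$ with that probability.

Since $\kappa\ge1$, with probability at least $1-\delta$ we have
\[
\|\tilde A-A\|_{(R)}\le\frac{11\kappa\Lambda}{n\theta}=11\kappa\sqrt{\frac{Mpd\Lambda}{2n}},
\]
and \eqref{eq:refined} with Assumption~\ref{as:gap} gives the claim. For the modified truncation, $D_i=0$ and only the first sum remains.
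\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}
\begin{proof}
By Lemma~\ref{lem:stein} and Assumption~\ref{as:grad}, $\sigma_1=\|\EE\nabla f(Xb)\|_2\ge C\sqrt p$. This is Assumption~\ref{as:gap} for $R=1$. Now apply Theorems~\ref{thm:main} and~\ref{thm:trunc}, noting that $\kappa=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
\emph{The model.} Let $J$ be an $R\times R$ Hadamard matrix, so that its entries are $\pm1$ and $JJ^\top=RI$. Define the $R\times2R$ matrices $J_1=(I,0)$ and $J_2=(0,J)$, and let $\Theta=J_1^\top$. We specify $X$ through $u_1=\langle X,J_1\rangle=\mathrm{tr}(X\Theta)$, $u_2=\langle X,J_2\rangle$, and its component $X^\perp$ orthogonal to $J_1$ and $J_2$.

Let $q=8\delta/n$ and $\eta\in(0,1]$. Take independent $\zeta$, $g$ and $G$, where $\zeta$ has density $x^4e^{-x}/24$ on $(0,\infty)$, $g\sim\mathcal N(0,1)$, and $G$ is standard Gaussian on $\{J_1,J_2\}^\perp$. Set $X^\perp=G/\eta$. An independent coin declares the observation an outlier with probability $q$, and regular otherwise. Put
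\[
(u_1,u_2)=(\zeta,\ g/\eta)\quad\text{if regular},\qquad (u_1,u_2)=(-1-\zeta/\eta,\ q^{1/4}g)\quad\text{if an outlier}.
\]
Let $Y=f(X\Theta)$ be a smooth function of $u_1$ that equals $u_1$ on $[0,\infty)$ and $q^{-1/4}$ on $(-\infty,-1]$. The density of $X$ is continuously differentiable, and its two components have disjoint supports. Therefore
\begin{align*}
Y&=\zeta, & S(X)&=(1-4/\zeta)J_1+\eta gJ_2+\eta G &&\text{if regular},\\
Y&=q^{-1/4}, & S(X)&=-\eta(1-4/\zeta)J_1+q^{-1/4}gJ_2+\eta G &&\text{if an outlier}.
\end{align*}

\emph{The assumptions.} We have $\EE Y^4\le\EE\zeta^4+1=1681=M$. Since $\EE(1-4/\zeta)^4=5$, the coefficients of $J_1$ and $J_2$ in $S(X)$ have fourth moments at most $5$ and $6$. The entries of $G$ have fourth moments at most $3$, so $\EE S_{jl}(X)^4\le8(6+3)\le M$. Finally, $\EE\zeta=5$ and $\EE(1-4/\zeta)=0$ give $A=(1-q)J_1$, so $\sigma_R\ge1/2$.

\emph{A lower bound on the error.} As $\tilde A$ has only $R$ rows, $\tilde A=\tilde A\tilde\Theta\tilde\Theta^\top$. Also, $(I-\Pi)\tilde\Theta H=(I-\Pi)(\tilde\Theta H-\Theta)$ for every $H$. Hence
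\begin{equation}\label{eq:lower}
\|\tilde A(I-\Pi)\|_F\le\|\tilde A\|_{\op}\,\|(I-\Pi)\tilde\Theta\|_F\le\|\tilde A\|_{\op}\,\dist(\Theta,\tilde\Theta).
\end{equation}
Keep the coins and the variables $\zeta_i,g_i,G_i$ fixed, and let $\eta\to0$. Then $Y_iS(X_i)$ tends to $(\zeta_i-4)J_1$ for a regular observation and to $q^{-1/2}g_iJ_2$ for an outlier. By the continuity of $\psi$, the matrix $\tilde A$ tends to $\alpha J_1+\beta J_2/\sqrt R$, where
\[
|\alpha|\le\frac1n\sum_{i=1}^n|\zeta_i-4|,\qquad \beta=\frac1{n\theta}\sum_{i\text{ outlier}}\phi\big(\theta\sqrt{R/q}\,g_i\big).
\]

Let $\mathcal E$ be the event that there is exactly one outlier, that it has $|g_i|\ge1$, and that $\frac1n\sum_i|\zeta_i-4|\le5$. Since $\EE|\zeta-4|\le\sqrt6<5/2$, independence and Markov's inequality give, for $R\ge8$,
\[
\mathbb P(\mathcal E)\ge nq(1-nq)\cdot0.31\cdot\tfrac12\ge8\delta\cdot\tfrac78\cdot0.31\cdot\tfrac12>\delta .
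\]
Here $\Lambda=\log(6R^3)$ and $\theta^2R/q=\Lambda R/(8M)$. So for large $R$ we have $\phi(\theta\sqrt{R/q})\ge\log(\Lambda R/(16M))\ge\Lambda/4$. On $\mathcal E$, this gives
\[
|\alpha|\le5,\qquad |\beta|\ge\beta_0:=\frac{\Lambda}{4n\theta}=\frac{41R}{4}\sqrt{\frac\Lambda n}.
\]
Take $n$ so large that $\beta_0\le1$. By \eqref{eq:lower}, on $\mathcal E$,
\[
\liminf_{\eta\to0}\dist(\Theta,\tilde\Theta)\ge\frac{\sqrt R\,|\beta|}{\sqrt{\alpha^2+\beta^2}}\ge\frac{\sqrt R\,\beta_0}{\sqrt{26}}=\frac{41}{4\sqrt{52}}\,R\sqrt{\frac{d\Lambda}n}>R\sqrt{\frac{d\Lambda}n}.
\]
By Fatou's lemma, $\dist(\Theta,\tilde\Theta)>R\sqrt{d\Lambda/n}$ with probability greater than $\delta$ for all sufficiently small $\eta>0$.
\end{proof}

\end{document}
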